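\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\scheduling}{\textsf{Scheduling}}
\newcommand{\wcapacity}{\textsf{WCapacity}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Price of Oblivious Power Beyond Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much longer wireless schedules become in the physical (SINR) model when each link must compute its power from its own length. For $n$ links with lengths in $[1,\Delta]$, this \emph{price of oblivious power} is known to be $\Theta(\log\log\Delta)$ when the path-loss exponent $\alpha$ exceeds the dimension $m$. That assumption fails even for free-space propagation in the plane. We treat the remaining cases, for a constant SINR threshold, no upper limit on power, and $n\ge\log\log\Delta$.

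In general metrics the price is $\Theta(\log n+\log\log\Delta)$. The previous upper bound was the product of these terms, and our lower bound holds already in $\R^m$ with $\alpha<m$. In $\R^m$ with $\alpha=m$ a third regime appears. Among sub-linear schemes, in which longer links never receive stronger signals, the price is
\[
\Theta\Big(\sqrt{\log M\,\log\log M}+\log\log(n\Delta)\Big),\qquad M=\min(n,\Delta),
\]
and no oblivious scheme at all improves on this by more than a factor $O(\log\log M)$. The bound is attained by a new staircase scheme, tuned to $n$ and $\Delta$. Schedules within these factors of the optimum can be found in polynomial time.
\end{abstract}

\section{Introduction}

A wireless network gains throughput by letting many links transmit at once, and which links can do so depends on their powers. The best power for a link depends on everything else that is transmitting. A protocol is much simpler if each link derives its power from its own length, that is, if it uses an \emph{oblivious power scheme}.

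Halld\'orsson and Tonoyan~\cite{HTprice} determined the cost of this simplification in \emph{fading metrics}, where the path-loss exponent $\alpha$ exceeds the dimension $m$. There, the interference from distant links forms a convergent series, and it suffices to separate the links pairwise. Free space, however, has $\alpha=2$. A planar network in free space lies exactly on the boundary $\alpha=m$, and a three-dimensional one lies beyond it. The schemes of~\cite{HTprice} give a link of length $l$ the power $P_\tau(l)=l^{\tau\alpha}$, with $m/\alpha<\tau<1$. We determine what happens when this interval is empty.

\mypara{Problem formulations}
The input is a set $\Gamma$ of at most $n$ links with lengths in $[1,\Delta]$. A subset is \emph{feasible} if its links can transmit together under some choice of powers. {\scheduling} asks for a partition of $\Gamma$ into as few feasible sets as possible. {\wcapacity} asks, for weighted links, for a heaviest feasible subset.

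The \emph{price} of a scheme $P$ in a metric space is the least $T$ such that every feasible set of at most $n$ links with lengths in $[1,\Delta]$ splits into $T$ sets that are feasible under $P$. This is the worst factor lost in {\scheduling} by committing to $P$. It also bounds the factor lost in {\wcapacity}, and all our lower bounds hold for both problems.

\mypara{Related Work}
Moscibroda and Wattenhofer~\cite{MW} showed that uniform power $P_0$ and linear power $P_1$ can be very inefficient. Fangh\"anel et al.~\cite{FKRV} showed that every oblivious scheme loses $\Omega(n)$ if $\Delta$ is unrestricted. In terms of $\Delta$, Halld\'orsson~\cite{H} proved a lower bound of $\Omega(\log\log\Delta)$ for a broad class of schemes. In fading metrics this was matched in~\cite{HTprice}, using the conflict graphs of~\cite{HTgraphs}. The method was later extended to variable rates, still for $\alpha>m$~\cite{HTsketch}.

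Without the fading assumption, the best upper bound we know of is $O(\log n\cdot\log\log\Delta)$, due to Halld\'orsson, Holzer, Mitra and Wattenhofer~\cite{HHMW}. A lower bound of $\Omega(\log n)$ is known in a tree metric~\cite{HM,HTprice}. The \emph{unweighted} capacity problem is easier: its price in general metrics was bounded by $O(\log n+\log\log\Delta)$ in~\cite{HM} and by $O(\log\log\Delta)$ in~\cite{HHMW}. Passing from it to {\scheduling} is what costs the factor $\log n$.

\mypara{Our Results}
A scheme $P$ is \emph{sub-linear} if the received signal $P(l)/l^\alpha$ is non-increasing in $l$. This is a common requirement~\cite{HM,HHMW}, met by every $P_\tau$ with $\tau\le1$. Schemes may depend on $n$ and $\Delta$. Throughout, $\alpha$, $m$ and the SINR threshold are constants, and power is unlimited.

\begin{theorem}\label{T:main}
Let $n,\Delta\ge4$ with $n\ge\log\log\Delta$, and let $M=\min(n,\Delta)$.
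\begin{enumerate}
\item[(a)] For fixed $\tau\in(0,1)$, the price of $P_\tau$ is $O(\log n+\log\log\Delta)$ in every metric space. In $\R^m$ with $\alpha<m$, every scheme has price $\Omega(\log n+\log\log\Delta)$.
\item[(b)] In $\R^m$ with $\alpha=m$, the least price of a sub-linear scheme is
\[
\Theta\big(\sqrt{\log M\,\log\log M}+\log\log(n\Delta)\big).
\]
Every scheme, sub-linear or not, has price $\Omega\big(\sqrt{\log M/\log\log M}+\log\log(n\Delta)\big)$.
\end{enumerate}
\end{theorem}

When $n<\log\log\Delta$, the price in $\R^m$ is simply $\Theta(n)$ (Thm.~\ref{T:loglog}). When $\Delta=n^{\Theta(1)}$, the three regimes for sub-linear schemes are as follows. The critical price is the geometric mean of its two neighbors.
\begin{center}
\begin{tabular}{ccc}
$\alpha>m$ (known~\cite{HTprice}) & $\alpha=m$ & $\alpha<m$, and general metrics\\\hline
$\Theta(\log\log n)$ & $\Theta(\sqrt{\log n\,\log\log n})$ & $\Theta(\log n)$
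\end{tabular}
\end{center}

At $\alpha=m$ every fixed $P_\tau$ has price $\Omega(\log M/\log\log M)$, so a different scheme is needed. Two effects compete. Links of many different lengths that receive the same signal can be arranged to conflict pairwise, so the signal has to fall as the length grows. But a large field of links with a strong signal drowns out a link with a weaker one, even if they are all well separated. Our \emph{staircase} scheme keeps the signal constant on long ranges of lengths and lowers it between ranges. Handling the two effects one after the other would multiply their costs. The main work is a schedule in which the costs add.

Both upper bounds are achieved by centralized polynomial-time algorithms for {\scheduling}, using $\tau=1/4$ in part (a). In $\R^m$ the same holds for {\wcapacity}. We leave open the gap of $\log\log M$ in part (b) for schemes that are not sub-linear.

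\mypara{Roadmap}
Sec.~\ref{sec:model} fixes the model, and Sec.~\ref{sec:load} introduces the lower bound on the optimum against which we compare. The upper bounds of Thm.~\ref{T:main} are proved in Secs.~\ref{sec:general} and~\ref{sec:critical}, and the lower bounds in Sec.~\ref{sec:lower}. Sec.~\ref{sec:weighted} gives the algorithm for {\wcapacity}.

\section{Model and Definitions}\label{sec:model}

\mypara{Communication Links}
Link $i$ has a sender $s_i$ and a receiver $r_i$ in a metric space with distance $d$. Its \emph{length} is $l_i=d(s_i,r_i)$ and its \emph{volume} is $v_i=l_i^\alpha$, where $\alpha>0$. We write $v(A)=\sum_{i\in A}v_i$ and $d_{ji}=d(s_j,r_i)$. The distance $d(i,j)$ between two links, or $d(y,j)$ between a point and a link, is measured at the nearest endpoints. We also use
\[
D(i,j)=\max(l_i,l_j)+d(s_i,s_j).
\]
This function is symmetric, obeys the triangle inequality, and satisfies $d_{ji}\le D(i,j)$ and $D(i,i)=l_i$. Links $i,j$ are \emph{near} if $d(i,j)\le\max(l_i,l_j)$. Since $D(i,j)\le d(i,j)+3\max(l_i,l_j)$,
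\begin{equation}\label{E:near}
D(i,j)\le4\max(l_i,l_j)\ \text{ if $i,j$ are near},\qquad D(i,j)\le4d_{ji}\ \text{ otherwise}.
\end{equation}

\mypara{Power Schemes and Feasibility}
A power assignment gives each link $i$ a power $P(i)>0$, and so a \emph{signal} $P(i)/v_i$. A \emph{scheme} is a positive function $P$ on $[1,\Delta]$, which assigns $P(i)=P(l_i)$. The \emph{affectance} of $j$ on $i\neq j$ is
\[
a_P(j,i)=\frac{P(j)}{P(i)}\cdot\frac{v_i}{d_{ji}^\alpha}.
\]
A set $S$ is \emph{$P$-feasible} if $\sum_{j\in S\setminus\{i\}}a_P(j,i)\le1/\beta$ for all $i\in S$, where $\beta>1$ is the SINR threshold. It is \emph{feasible} if it is $P$-feasible for some assignment $P$. The sets in a schedule are called \emph{slots}.

\mypara{Conventions}
Logarithms are to base 2. Hidden constants depend only on $\alpha$, $\beta$ and other parameters that are stated to be fixed. As $n$ and $\Delta$ are only upper bounds, we may assume that both exceed any given constant. Running times count real arithmetic operations.

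\mypara{Choosing Slots from Lists}
The next lemma adapts an argument of Knox and \v{S}\'amal~\cite{KS} to weights and to lists of unequal size. The case of identical lists is signal strengthening~\cite{BH}.

\begin{lemma}\label{L:list}
Let $\eta>0$, and let $w(j,i)\ge0$ be given for all distinct links $i,j$. Suppose each link $i$ has a non-empty list $I_i$ of at least $(4/\eta)\sum_jw(j,i)$ slots. Then we can, in polynomial time, give each link $i$ a slot from $I_i$ so that the other links $j$ in that slot satisfy $\sum_jw(j,i)\le\eta$.
\end{lemma}
\begin{proof}
The matrix $q_{ij}=2w(j,i)/(\eta|I_i|)$, with zero diagonal, has row sums at most $1/2$. Hence the system $\pi_j=1+\sum_i\pi_iq_{ij}$ has a solution with all $\pi_j\ge1$ and $\sum_j\pi_j\le2n$. Define the potential of a choice of slots as the sum of $\pi_iq_{ij}$ over ordered pairs that share a slot. It is at most $n$.

If link $i$ violates the claim, the terms involving $i$ exceed $2\pi_i/|I_i|$. Since $\sum_j(\pi_iq_{ij}+\pi_jq_{ji})\le3\pi_i/2$, some slot of $I_i$ would make them at most $3\pi_i/(2|I_i|)$. Moving $i$ there lowers the potential by at least $1/(2|I_i|)$. So polynomially many moves suffice.
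\end{proof}

In particular, a set in which every link has total affectance $O(1)$ splits into $O(1)$ sets with total affectances at most $1/(2\beta)$. Such sets tolerate ambient noise once all powers are multiplied by a large enough common factor. This is why we omit noise. As in the main result of~\cite{HTprice}, links that are weak because of a power limit are excluded.

\section{A Spectral Measure of Interference}\label{sec:load}

Let $K$ be the matrix with entries $K_{ij}=\sqrt{v_iv_j}/D(i,j)^\alpha$ for $i,j\in\Gamma$. The \emph{load} $\kappa$ of $\Gamma$ is the larger of the top eigenvalue of $K$ and
\[
\max_{i\in\Gamma}\big|\{j\in\Gamma:\ l_j\ge l_i,\ d(i,j)\le l_i\}\big|.
\]
The load lies in $[1,n]$, is invariant under scaling, and does not grow when links are removed. Our algorithms need only an upper estimate within a factor 2, which is easily computed. For vectors $\mu,\nu\ge0$ put $E(\mu,\nu)=\sum_{i,j}\mu_i\nu_j/D(i,j)^\alpha$. The eigenvalue bound says that
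\begin{equation}\label{E:energy}
E(\mu,\mu)\le\kappa\sum_i\mu_i^2/v_i .
\end{equation}

\begin{lemma}\label{L:opt}
In any metric, if $\Gamma$ splits into $k$ feasible sets, then $\kappa=O(k)$.
\end{lemma}
\begin{proof}
Let $S$ be $P$-feasible, and let $\mu\ge0$ be supported on $S$. Multiply the constraint of link $i$ by $\mu_i^2/v_i$ and sum over $i$. Since $d_{ji}\le D(i,j)$ and $\mu_i^2P(j)/P(i)+\mu_j^2P(i)/P(j)\ge2\mu_i\mu_j$, the off-diagonal part of $E(\mu,\mu)$ is at most $\sum_i\mu_i^2/v_i$. Adding the diagonal gives $E(\mu,\mu)\le2\sum_i\mu_i^2/v_i$.

To combine different slots, let $B(i,r)=\{j:D(i,j)\le r\}$ and $N_r(\mu,\nu)=\sum_{D(i,j)\le r}\mu_i\nu_j$. Take a pair with $D(i,j)\le r$. Then $B(i,r)\subseteq B(j,2r)$ and $B(j,r)\subseteq B(i,2r)$. According to which of $\mu(B(j,r))$ and $\nu(B(i,r))$ is smaller, we have
\[
\mu(B(j,r))\le\nu(B(j,2r))\qquad\text{or}\qquad\nu(B(i,r))\le\mu(B(i,2r)).
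\]
Pairs of the first kind contribute at most $N_{2r}(\nu,\nu)$ to $N_r(\mu,\nu)$, and those of the second kind at most $N_{2r}(\mu,\mu)$. As $E=\alpha\int_0^\infty N_r\,r^{-\alpha-1}dr$, we get $E(\mu,\nu)\le2^\alpha(E(\mu,\mu)+E(\nu,\nu))$. Splitting any $\mu\ge0$ over the $k$ slots now gives $E(\mu,\mu)\le2^{\alpha+2}k\sum_i\mu_i^2/v_i$. This bounds the top eigenvalue, which has a non-negative eigenvector.

Finally, let $i$ be any link. Each $j\in S$ with $l_j\ge l_i$ and $d(i,j)\le l_i$ has an endpoint within $2l_i$ of $s_i$. Among those for which it is the sender, the link of least power has affectance at least $5^{-\alpha}$ from each of the others. Among those for which it is the receiver, the same holds for the link of least signal. So $S$ has at most $2(5^\alpha+1)$ such links.
\end{proof}

We need three counting facts. The third is essentially the argument of~\cite{H}.

\begin{lemma}\label{L:count}
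Let $y$ be a point, $i$ a link, and $\delta\in(0,1)$ fixed.
\begin{enumerate}
\item[(a)] At most $\kappa$ links $j$ have $l_j\ge2r$ and $d(y,j)\le r$.
\item[(b)] For $\ell\ge l_i$, only $O(\kappa)$ links with length in $[\ell,2\ell)$ are near $i$.
\item[(c)] For $\rho\ge1$, only $O(\kappa\log\log\Delta)$ links $j$ have $l_j\ge2^{2/(1-\delta)}\rho$ and $d(y,j)\le\rho^{1-\delta}l_j^\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the definition of $\kappa$ to the shortest such link. The links in (b) have $D=O(\ell)$ pairwise, so all entries of their submatrix of $K$ are $\Omega(1)$. In (c), let $z\ge2/(1-\delta)$. The links with $z\le\log(l_j/\rho)<z(1+\delta)/(2\delta)$ have $d(y,j)\le\rho2^{z(1+\delta)/2}\le\rho2^z/2$. By (a) there are at most $\kappa$ of them, and $O(\log\log\Delta)$ such ranges cover all lengths.
\end{proof}

For $i\in A\subseteq\Gamma$, let $\Phi_A(i)=\sum_{j\in A}v_j/D(i,j)^\alpha$. This is a truncated form of the affectance under linear power. It can be large, but only on an exponentially small part of the volume. The ordering argument in the proof is taken from Frazier, Nazarov and Verbitsky~\cite{FNV}. Put $\theta=1/(2^{\alpha+1}\kappa)$.

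\begin{lemma}\label{L:exp}
For every $A\subseteq\Gamma$, $\ \sum_{i\in A}v_i\,e^{\theta\Phi_A(i)}\le2v(A)$.
\end{lemma}
\begin{proof}
Expand $\Phi_A(i)^p$ as a sum over tuples $(j_1,\dots,j_p)$. At the cost of a factor $p!$, keep only the tuples with $D(i,j_1)\le\dots\le D(i,j_p)$. With $j_0=i$, these satisfy $D(j_{k-1},j_k)\le2D(i,j_k)$. Therefore
\[
\sum_{i\in A}v_i\Phi_A(i)^p\le p!\,2^{\alpha p}\sum_{j_0,\dots,j_p\in A}v_{j_0}\prod_{k=1}^p\frac{v_{j_k}}{D(j_{k-1},j_k)^\alpha}
=p!\,2^{\alpha p}\langle\sqrt v,K_A^p\sqrt v\rangle\le p!\,(2^\alpha\kappa)^pv(A),
\]
where $K_A$ is the submatrix on $A$. Multiply by $\theta^p/p!$ and sum over $p\ge0$.
\end{proof}

\section{Approximations in General Metrics}\label{sec:general}

We first show that length ratios above $n$ cost only an additive term. \emph{Block} $t$ consists of the links with lengths in $[n^t,n^{t+1})$. Let $c=4+2/\alpha$, and call a subset of block $t$ a \emph{cluster} if its endpoints have diameter at most $n^{t+c}$.

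Fix $\tau\in(0,1)$. Given a scheme $Q$ on $[1,n]$ with $l^{\tau\alpha}\le Q(l)\le l^\alpha$, its \emph{$\tau$-extension} is
\[
P(l)=n^{t\tau\alpha}\,Q(l/n^t)\qquad\text{for }n^t\le l<n^{t+1}.
\]
Then $l^{\tau\alpha}\le P(l)\le n^\alpha l^{\tau\alpha}$. On block $t$ the signal lies between $n^{(t+1)(\tau-1)\alpha}$ and $n^{t(\tau-1)\alpha}$, so $P$ is sub-linear if $Q$ is. The $\tau$-extension of $P_\tau$ is $P_\tau$.

\begin{lemma}\label{L:blocks}
In any metric, let $P$ be a $\tau$-extension. If every cluster splits into $s$ $P$-feasible sets, then $\Gamma$ splits into $O(s+\kappa\log\log\Delta)$ $P$-feasible sets. The reduction takes polynomial time.
\end{lemma}
\begin{proof}
Fix $\delta$ with $\max(\tau,1-\tau)<\delta<1$, and a large constant $q$. We treat each residue of $t$ modulo $q$ separately. Links of different blocks then have length ratio at least $n^{q-1}$.

In block $t$, join two links if their distance is at most $n^{t+c-2}$. Each connected component is a cluster. Between two components of the block, every affectance is at most $n^\alpha\cdot n^{\alpha(3-c)}=n^{-2}$.

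Let $X$ be a component of block $t$, let $y$ be one of its endpoints, and let $\rho=n^{t+c}$. Say that a link $i$ of a higher block \emph{obstructs} $X$ if $d(y,i)\le\rho^{1-\delta}l_i^\delta$. By Lemma~\ref{L:count}(c), there are $O(\kappa\log\log\Delta)$ such links. If $i$ does not obstruct $X$ and $j\in X$, then $d(i,j)\ge\rho^{1-\delta}l_i^\delta-\rho\ge l_j^{1-\delta}l_i^\delta/2$. Hence
\[
a_P(j,i)\le(2n)^\alpha(l_j/l_i)^{\alpha(\delta+\tau-1)},\qquad a_P(i,j)\le(2n)^\alpha(l_j/l_i)^{\alpha(\delta-\tau)}.
\]
Both are at most $n^{-2}$ when $q$ is large enough.

By Lemma~\ref{L:list}, each component splits into $O(s)$ sets with total affectances at most $1/(2\beta)$. Process the blocks from the highest down. Put the sets of each component into distinct slots that hold no link obstructing it. This needs $O(s+\kappa\log\log\Delta)$ slots. Each link receives a further affectance of at most $1/n\le1/(2\beta)$ from other components.
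\end{proof}

\begin{theorem}\label{T:general}
In every metric space and for fixed $\tau\in(0,1)$, the price of $P_\tau$ is $O(\log n+\log\log\Delta)$. Moreover, a $P_{1/4}$-feasible schedule of $\Gamma$ with $O(\kappa(\log n+\log\log\Delta))$ slots can be found in polynomial time.
\end{theorem}
\begin{proof}
Suppose $\Gamma$ is $P^*$-feasible, so that $\kappa=O(1)$. For $i,j$ in one cluster, feasibility forces $P^*(j)/P^*(i)\le(d_{ji}/l_i)^\alpha\le n^{c\alpha}$. Thus $P^*/P_\tau$ varies by a factor $n^{O(1)}$ on the cluster. In the manner of~\cite{GHW}, split the cluster into $O(\log n)$ groups on which this ratio varies by a factor at most 2. In each group the total affectances under $P_\tau$ are at most 2. Lemmas~\ref{L:list} and~\ref{L:blocks} give the first claim.

For the second claim, let $A$ be any subset of a block, $P=P_{1/4}$, and $\omega_i=P(i)^2/v_i=l_i^{-\alpha/2}$. If $i,j$ are not near, let $w(j,i)=a_P(j,i)$. If they are near, let $w(j,i)$ be $1$ when $l_j\le l_i$ and $0$ otherwise. By \eqref{E:near}, \eqref{E:energy} and Lemma~\ref{L:count}(b),
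\[
\sum_{i\in A}\omega_i\sum_{j\in A}w(j,i)\le4^\alpha\sum_{i,j\in A}\frac{P(i)P(j)}{D(i,j)^\alpha}+\sum_{j\in A}\sum_{k\ge0}O(\kappa)\,2^{-k\alpha/2}\omega_j=O(\kappa)\sum_{i\in A}\omega_i .
\]
By Markov's inequality, links with $\sum_jw(j,i)=O(\kappa)$ carry half of the $\omega$-weight of $A$. Lemma~\ref{L:list} with $\eta=1/\beta<1$ puts them in $O(\kappa)$ slots. These contain no near pair, and so are $P$-feasible. Weights within a block differ by a factor at most $n^{\alpha/2}$, so $O(\log n)$ repetitions exhaust $A$. Now apply Lemma~\ref{L:blocks}.
\end{proof}

\section{Approximations at the Critical Exponent}\label{sec:critical}

In this section we assume, for a fixed $C_0$ and all $0<r\le R$, that
\begin{equation}\label{E:cover}
\text{every ball of radius $R$ is covered by at most $C_0(R/r)^\alpha$ balls of radius $r$.}
\end{equation}
This holds in $\R^m$ whenever $\alpha\ge m$.

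\mypara{Distant Links}
When $\alpha=m$, separation alone allows each dyadic annulus around a point to contribute a constant amount of interference. The load bound does better: the $k$-th annulus contributes $O(\kappa/k)$.

For the next two lemmas, fix a point $y$, a number $R>0$, and a set $A\subseteq\Gamma$ of links of length at most $R$. Let $R_k=2^kR$ and $B_k=\{j\in A:d(y,s_j)\le R_k\}$, and write
\[
F_A(y,R)=\sum_{j\in A}\frac{v_j}{(R+d(y,s_j))^\alpha}.
\]

\begin{lemma}\label{L:volume}
For all $k\ge0$, $\ v(B_k)=O(\kappa R_k^\alpha/(k+1))$.
\end{lemma}
\begin{proof}
For $0\le p\le k$, use \eqref{E:cover} to split $B_k$ into $O((R_k/R_p)^\alpha)$ groups within which $D\le3R_p$. By Cauchy--Schwarz, the sum of $v_iv_j$ over $i,j\in B_k$ with $D(i,j)\le3R_p$ is $\Omega(v(B_k)^2(R_p/R_k)^\alpha)$. Also $D^{-\alpha}=\Omega\big(\sum_{p:\,D\le3R_p}R_p^{-\alpha}\big)$. So the restriction $\mu$ of $v$ to $B_k$ has $E(\mu,\mu)=\Omega((k+1)v(B_k)^2/R_k^\alpha)$. By \eqref{E:energy}, $E(\mu,\mu)\le\kappa\,v(B_k)$.
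\end{proof}

Summing over annuli gives
\begin{align}
\sum_{j\in A}\frac{v_jR}{(R+d(y,s_j))^{\alpha+1}}&=O(\kappa),\label{E:smooth}\\
F_{B_k}(y,R)&=O(\kappa\log(k+2)).\label{E:harmonic}
\end{align}
Links with senders beyond distance $n^{1/\alpha}R$ add at most 1 in total, so $F_A(y,R)=O(\kappa\log\log n)$.

The following lemma is the key estimate. It says that little of the interference at $y$ comes from links that themselves suffer much more interference than $y$ does.

\begin{lemma}\label{L:tail}
For real $z$, let $A_z=\{j\in A:\Phi_A(j)\ge F_A(y,R)+z\}$. Then $F_{A_z}(y,R)$ is $O(\kappa e^{-\theta z})$ if $z\ge0$, and $O(\kappa+|z|)$ if $z<0$.
\end{lemma}
\begin{proof}
Let $F_k=F_A(y,R_k)$ and $\delta_k=F_k-F_{k+1}$. By \eqref{E:smooth} at radius $R_k$, we have $\delta_k=O(\kappa)$. Keeping only the terms from $B_{k+1}$ gives $\delta_k\ge(3^{-\alpha}-4^{-\alpha})\,v(B_{k+1})/R_k^\alpha$.

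Let $j\in B_k$ and $j'\in A\setminus B_{k+1}$, and put $d'=d(y,s_{j'})>2R_k$. Then
\[
\frac1{D(j,j')^\alpha}\le\frac1{(d'-R_k)^\alpha}\le\frac1{(R_k+d')^\alpha}+\frac{O(R_k)}{(R_k+d')^{\alpha+1}}.
\]
With \eqref{E:smooth}, this gives $\Phi_A(j)\le\Phi_{B_{k+1}}(j)+F_k+O(\kappa)$. So every $j\in A_z\cap B_k$ has $\Phi_{B_{k+1}}(j)\ge z+F_0-F_k-O(\kappa)$. Put $\psi(\xi)=\min(1,e^{-\theta(z+\xi)})$. Lemma~\ref{L:exp}, applied to $B_{k+1}$, yields $v(A_z\cap B_k)=O(v(B_{k+1})\,\psi(F_0-F_k))$. Consequently
\[
F_{A_z}(y,R)\le2^\alpha\sum_{k\ge0}\frac{v(A_z\cap B_k)}{R_k^\alpha}=O\Big(\sum_{k\ge0}\delta_k\,\psi(F_0-F_k)\Big)=O\Big(\int_0^\infty\psi(\xi)\,d\xi\Big).
\]
The last step holds because the intervals $[F_0-F_k,F_0-F_{k+1})$ are disjoint and have lengths $\delta_k=O(1/\theta)$, so $\psi$ changes by a bounded factor on each. The integral equals $e^{-\theta z}/\theta$ for $z\ge0$, and $|z|+1/\theta$ for $z<0$.
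\end{proof}

\mypara{The Staircase Scheme}
Let $L=\log\Delta$, $h=\lceil\log L\rceil$ and $W=\lceil\sqrt{Lh}\,\rceil$. Define
\[
Q_\Delta(l)=l^\alpha\,2^{-h\lfloor(\log l)/W\rfloor}.
\]
This scheme is sub-linear, although the power itself is not monotone. The \emph{band} of link $i$ is $b_i=\lfloor(\log l_i)/W\rfloor$, and the affectance under $Q_\Delta$ is
\[
a(j,i)=2^{h(b_i-b_j)}\,v_j/d_{ji}^\alpha .
\]
We schedule the four residues of $b_i$ modulo 4 separately. From now on, all bands in $\Gamma$ are congruent modulo 4.

\mypara{Windows}
Each link receives a window of time, from which Lemma~\ref{L:list} will pick its slot. Higher bands start later. A link in a congested place needs a long window, which overlaps those of higher bands and exposes them to its stronger signal. Lemma~\ref{L:tail} will show that such links have too little volume to do harm.

Let $H=C_1\kappa h$, where $C_1$ is a large constant. In particular, $\theta H\ge10h$. Let $t^*=\lceil W/h\rceil$. Say that $j$ is \emph{local} to $i$ if $d(s_i,s_j)\le4\Delta$, and \emph{remote} otherwise. Put
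\[
f_i=F_\Gamma(s_i,\Delta),\qquad G_i(t)=\sum_{\substack{j\text{ local to }i\\ b_i\le b_j\le b_i+t}}\frac{v_j}{D(i,j)^\alpha}.
\]
Let $t_i$ be the least $t\in\{1,\dots,t^*-1\}$ with $G_i(t)\le tH$, and let $t_i=t^*$ if there is none. The \emph{window} of $i$ is the real interval
\[
[\,Hb_i+f_i,\ \ Hb_i+f_i+t_iH\,].
\]
For large $C_1$ we have
\begin{align}
|f_i-f_j|&<H&&\text{if $j$ is local to $i$},\label{E:local}\\
\Phi_\Gamma(j)&\ge f_j+(t_j-2)H&&\text{for every $j$}.\label{E:phi}
\end{align}
Indeed, \eqref{E:smooth} bounds the difference in \eqref{E:local} by $O(\kappa)$. For \eqref{E:phi}, the links local to $j$ contribute at least $(t_j-1)H$ to $\Phi_\Gamma(j)$ by the choice of $t_j$, and only $O(\kappa)$ to $f_j$ by Lemma~\ref{L:volume}. Each remote link contributes at least as much to $\Phi_\Gamma(j)$ as to $f_j$.

Two links with $l_i\le l_j$ \emph{clash} if they are near and $b_i=b_j$, or if $b_i<b_j$ and $d(s_i,j)\le\sqrt{l_il_j}$. Clashing links are near, and near links are local. For distinct links whose windows meet, define
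\[
w(j,i)=\begin{cases}1&\text{if $i,j$ clash and $l_j\ge l_i$},\\0&\text{if $i,j$ clash and $l_j<l_i$},\\ \min(1,a(j,i))&\text{otherwise}.\end{cases}
\]
If the windows are disjoint, let $w(j,i)=0$.

\begin{lemma}\label{L:window}
For every link $i$, $\ \sum_jw(j,i)=O(t_iH)$.
\end{lemma}
\begin{proof}
We divide the links $j$ with $w(j,i)>0$ into three groups. Note that $\theta H\ge10h$ gives
\begin{equation}\label{E:series}
\sum_{t\ge1}2^{4ht}e^{-\theta tH/2}\le1 .
\end{equation}

\emph{Remote links.} Let $b_j=b_i+u$. We have $d_{ji}\ge(\Delta+d(s_i,s_j))/2$, so
\[
w(j,i)\le2^{\alpha-hu}\,v_j/(\Delta+d(s_i,s_j))^\alpha .
\]
The window of $j$ does not end before that of $i$ begins, so $f_j+t_jH\ge f_i-uH$. By \eqref{E:phi}, $\Phi_\Gamma(j)\ge f_i-(u+2)H$. Apply Lemma~\ref{L:tail} with $A=\Gamma$, $y=s_i$, $R=\Delta$ and $z=-(u+2)H$. A band with $u\ge0$ contributes $O(2^{-hu}(u+2)H)$. A band with $u=-4t<0$ has $z\ge tH/2$, and contributes $O(\kappa2^{4ht}e^{-\theta tH/2})$. By \eqref{E:series}, the total is $O(H)$.

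\emph{Local links of lower bands.} Fix $t\ge1$ and consider the band $b=b_i-4t$. Let $R=2^{W(b+t+1)}$. Let $A$ consist of the links of length at most $R$ whose senders lie within $9\Delta$ of $r_i$. By \eqref{E:harmonic}, $F_A(r_i,R)=O(\kappa h)\le H/2$.

Let $j$ be a link of this group in band $b$. As the windows meet, \eqref{E:local} gives $t_j\ge4t>t$, and hence $G_j(t)>tH$. The set $A$ contains $j$ and all links counted in $G_j(t)$. Thus $\Phi_A(j)\ge F_A(r_i,R)+tH/2$. Since $i$ and $j$ do not clash, $d_{ji}>\sqrt{l_il_j}\ge2^{W(b+2t)}\ge R$, and so
\[
w(j,i)\le2^{\alpha+4ht}\,v_j/(R+d_{ji})^\alpha .
\]
By Lemma~\ref{L:tail} with $y=r_i$, the band contributes $O(\kappa2^{4ht}e^{-\theta tH/2})$. By \eqref{E:series}, the total is $O(\kappa)$.

\emph{Local links with $b_j\ge b_i$.} If such a link is near $i$, then $l_j\ge l_i$, since $w(j,i)>0$. So \eqref{E:near} gives $w(j,i)\le4^\alpha v_j/D(i,j)^\alpha$ for the whole group. As the windows meet, \eqref{E:local} gives $b_j\le b_i+t_i$. If $t_i<t^*$, the group therefore contributes at most $4^\alpha G_i(t_i)\le4^\alpha t_iH$.

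It remains to treat $t_i=t^*$. Since $t^*H\ge\kappa W$, a bound of $O(\kappa W)$ suffices. We split the group further.
\begin{itemize}
\item \emph{Links not near $i$.} Consider band $b_i+u$, with lengths in $[\ell,R)$, where $R=2^W\ell$. By Lemma~\ref{L:volume}, the links with $D(i,j)\le2^k\ell$ have volume $O(\kappa(2^k\ell)^\alpha)$. So the links of the band with $D(i,j)\le R$ have $\sum_jv_j/D(i,j)^\alpha=O(\kappa W)$. The other local links of the band have $D(i,j)\ge(R+d(s_i,s_j))/2$, and add $O(\kappa h)$ by \eqref{E:harmonic}. By \eqref{E:near}, the band contributes $O(2^{-hu}\kappa W)$. This sums to $O(\kappa W)$ over $u\ge0$.
\item \emph{Links that clash with $i$.} There are $O(\kappa W)$ in band $b_i$, by Lemma~\ref{L:count}(b). There are $O(\kappa h)$ in higher bands, by Lemma~\ref{L:count}(c) with $y=s_i$, $\rho=l_i$ and $\delta=1/2$.
\item \emph{Other links near $i$.} These lie in bands $b_i+u$ with $4\le u\le L/W$, and each band has $O(\kappa W)$ of them. Let $g=hu/(2\alpha)$, which is at least 2 for large $\Delta$. A link with $d_{ji}\ge2^{-g}l_j$ has $w(j,i)\le2^{-hu/2}$, so these links contribute $O(\kappa W)$ in all. For the rest, cut the band into $\lceil2W/g\rceil$ length ranges $[\ell,2^{g/2}\ell)$. In one range all their senders are within $\ell/2$ of $r_i$, so there are at most $\kappa$ of them by Lemma~\ref{L:count}(a). Their total number is
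\[
O\Big(\kappa\sum_{1\le u\le L/W}\Big(1+\frac W{hu}\Big)\Big)=O\Big(\kappa\Big(\frac LW+\frac Wh\log L\Big)\Big)=O(\kappa W).\qedhere
\]
\end{itemize}
\end{proof}

\mypara{Putting the Pieces Together}
It remains to turn the windows into slots, and to apply Lemma~\ref{L:blocks} when $\Delta>n$.

\begin{theorem}\label{T:critical}
Assume \eqref{E:cover}, and let $M=\min(n,\Delta)$. There is a sub-linear scheme $P$, independent of $\Gamma$, such that a $P$-feasible schedule of $\Gamma$ with
\[
O\Big(\kappa\big(\sqrt{\log M\,\log\log M}+\log\log(n\Delta)\big)\Big)
\]
slots can be found in polynomial time.
\end{theorem}
\begin{proof}
Suppose $\Delta\le n$, and take $P=Q_\Delta$. Let the list of link $i$ consist of the integer multiples of $1/C_2$ in its window. For a large constant $C_2$, Lemma~\ref{L:window} allows us to apply Lemma~\ref{L:list} with $\eta=1/\beta$. Links that share a slot have windows that meet. As $\eta<1$, no slot contains a clashing pair or a pair with $a(j,i)\ge1$. Thus $w=a$ within each slot, and the slots are $P$-feasible. All windows lie in $[0,\,H(L/W+t^*)+\max_if_i]$. The number of slots is therefore $O(\kappa(W+\log\log n))$.

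If $\Delta>n$, let $P$ be the $\frac12$-extension of $Q_n$. It is defined for large $n$, since then $h/W\le\alpha/2$ and so $Q_n(l)\ge l^{\alpha/2}$. After rescaling, a cluster has lengths in $[1,n]$, and the first case schedules it in $O(\kappa\sqrt{\log n\,\log\log n})$ slots. Now apply Lemma~\ref{L:blocks}.
\end{proof}

By Lemma~\ref{L:opt}, the factors multiplying $\kappa$ in Thms.~\ref{T:general} and~\ref{T:critical} are approximation ratios for {\scheduling}. Taking $\Gamma$ feasible gives the upper bounds of Thm.~\ref{T:main}.

\section{Limitations of Oblivious Power Schemes}\label{sec:lower}

Fix an arbitrary scheme $P$. Call a weighted set of links \emph{$T$-hard} if some power assignment gives each link total affectance $O(1)$, while every $P$-feasible subset has at most a $1/T$ fraction of the weight. By Lemma~\ref{L:list}, such a set has a feasible subset with a constant fraction of the weight. On that subset, $P$ loses a factor $\Omega(T)$ in both {\scheduling} and {\wcapacity}. The lower bounds of Thm.~\ref{T:main} follow from Thms.~\ref{T:equal}--\ref{T:root}.

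\mypara{Links of Equal Length}
We begin with a Euclidean version of the layered instance of~\cite{HM,HTprice}.

\begin{theorem}\label{T:equal}
In $\R^m$ there is a set of at most $n$ unit-length links that is $\Omega(\log n)$-hard if $\alpha<m$, and $\Omega(\log\log n)$-hard if $\alpha=m$.
\end{theorem}
\begin{proof}
Let $\lambda_k=1$ if $\alpha<m$, and $\lambda_k=1/k$ if $\alpha=m$. Let $q_k=\lceil(4^{k\alpha}\lambda_k)^{1/m}\rceil$. Layer $k$ has $q_k^m$ unit links of weight $4^{-k\alpha}$. Their senders form a grid of spacing $4^k/q_k$ in the cube $[4^k,2\cdot4^k]^m$. The spacing tends to infinity with $k$. We use the layers $k_0\le k\le k_1$, where the constant $k_0$ makes all senders at least 2 apart, and $k_1=\Theta(\log n)$ keeps the number of links at most $n$. The total weight is $\Theta(\sum_k\lambda_k)$, which is $\Theta(\log n)$ or $\Theta(\log\log n)$ respectively.

The scheme $P$ gives all links the same power. In a $P$-feasible set, take a link of the lowest layer present. Every other link affects it by at least a constant times its own weight. So the set has weight $O(1)$.

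At unit power, layer $k$ causes interference $O(\lambda_k\min(1,4^{(k-k')\alpha}))$ at a receiver of layer $k'\ne k$. At its own receivers it causes $O\big((q_k/4^k)^\alpha\sum_{r\le q_k}r^{m-1-\alpha}\big)=O(1)$. Give layer $k$ the power $\pi_k=2^{-k\alpha}$ if $\alpha<m$, and $\pi_k=1/k$ if $\alpha=m$. In both cases, the interference in layer $k'$ is
\[
O\Big(\pi_{k'}+\sum_{k>k'}\pi_k\lambda_k+\sum_{k<k'}\pi_k\lambda_k4^{(k-k')\alpha}\Big)=O(\pi_{k'}).\qedhere
\]
\end{proof}

\mypara{Chains}
The next construction follows~\cite{FKRV,H}. Given lengths with $l_k\ge8l_{k-1}$, a \emph{chain} places link 1 on the segment $[0,l_1]$ of the line, and link $k\ge2$ on $[8l_{k-1},\,8l_{k-1}+l_k]$. Link $k$ is \emph{outward} if its sender is the left endpoint, and \emph{inward} otherwise. The first $k$ links lie in $[0,2l_k]$.

\begin{lemma}\label{L:chain}
Every chain has powers under which all total affectances are $O(1)$. If the chain has $c$ links and $l_k=32l_{k-1}$, the signals can be taken in $[1,2^{4\alpha c}]$.
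\end{lemma}
\begin{proof}
Identify $s_k,r_k$ with their coordinates. Use the powers $\pi_k^\alpha$, where $\pi_k=4\pi_{k-1}l_k/r_k$. Since $8l_{k-1}\le r_k\le2l_k$, each step at least doubles $\pi_k$ and at least halves $\pi_k/l_k$. For $j<k$ we have $d_{jk}\ge r_k/2$, $d_{kj}\ge s_k/2$ and $s_kr_k\ge8l_{k-1}l_k$. Hence the affectances satisfy
\[
a(j,k)^{1/\alpha}\le\frac{\pi_j}{2\pi_{k-1}}\le2^{j-k},\qquad a(k,j)^{1/\alpha}\le\frac{\pi_{k-1}/l_{k-1}}{\pi_j/l_j}\le2^{j-k+1},
\]
and have bounded sums. If $l_k=32l_{k-1}$, each step lowers $\pi_k/l_k$ by a factor at most 16.
\end{proof}

Write $x_k=\log l_k$, and put $p(x)=\frac1\alpha\log P(2^x)$ and $\varphi(x)=x-p(x)$. The signal at length $2^x$ is $2^{-\alpha\varphi(x)}$, so $P$ is sub-linear exactly when $\varphi$ is non-decreasing. The left endpoint of link $k$ is within $8l_{k-1}$ of all earlier nodes, and the right endpoint is within $2l_k$. So if $j<k$ and $\{j,k\}$ is $P$-feasible, then
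\begin{align}
-1\le p(x_k)-p(x_j)&\le x_{k-1}-x_j+3&&\text{if $k$ is outward},\label{E:out}\\
x_k-x_{k-1}-3\le p(x_k)-p(x_j)&\le x_k-x_j+1&&\text{if $k$ is inward}.\label{E:in}
\end{align}
Call a chain a \emph{clique} if no two of its links are $P$-feasible together. A clique of $T$ links with unit weights is $T$-hard. By \eqref{E:out}, a chain of outward links is a clique if
\begin{equation}\label{E:clique}
\varphi(x_k)-\varphi(x_j)<x_k-x_{k-1}-3\qquad\text{for all }j<k.
\end{equation}

We prove the doubly logarithmic bound of~\cite{FKRV,H} in the form we need, with no assumption on $P$.

\begin{theorem}\label{T:loglog}
For every $\alpha>0$ there is a clique of $\Omega(\min(n,\log\log\Delta))$, and at most $n$, links with lengths in $[1,\Delta]$.
\end{theorem}
\begin{proof}
Scan the values $x=32,32^2,\dots$ up to $\log\Delta$, stopping after at most $n$ of them. Accept $x$ if a link of length $2^x$ extends the current clique in one of the two orientations.

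Suppose $x$ is rejected, and let $x'\le x/32$ be the last accepted value. Then \eqref{E:out} holds for some accepted $j$, and \eqref{E:in} for some accepted $j'$. Subtracting gives
\[
p(x_j)-p(x_{j'})\in[x-2x'-6,\ x+2]\subseteq[x/2,\,2x].
\]
Join $j$ and $j'$ by an edge labeled $x$. These edges form a forest. In a cycle with largest label $x$, a difference of at least $x/2$ would have to be canceled by differences totaling at most $2x/31$. So fewer values are rejected than accepted.
\end{proof}

\mypara{The Critical Exponent}
Now let $\alpha=m$, $M=\min(n,\Delta)$ and $L=\lfloor(\log M)/(m+1)\rfloor$. The \emph{levels} are the multiples of 5 in $[0,L]$, and the \emph{class} of level $x$ is $\lfloor\varphi(x)\rfloor$. By \eqref{E:clique}, the outward chain on any levels of one class is a clique. So $P$ is bad if it has few classes. The next lemma shows that it is also bad if it has many. Like the instance of~\cite{HTprice} for small $\tau$, it uses the accumulated interference of a grid of links.

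\begin{lemma}\label{L:fields}
Suppose there are $J$ classes, pairwise at least $9c+3\log L$ apart, each containing $c$ consecutive levels. Then there is a $(Jc/2)$-hard set of at most $M$ links in $\R^m$ with lengths in $[1,M]$.
\end{lemma}
\begin{proof}
For the $g$-th class, form the outward chain on its $c$ levels, and let $\ell_g$ be its largest length. Let $\sigma=2^{4c}L$ and $R=\sigma2^L$. Place $N_g=(2^L/\ell_g)^m$ copies of the chain on a grid of spacing $\sigma\ell_g$ in a cube of side $R$. Give each of these links weight $1/N_g$. Put the $J$ cubes in a row with gaps $R$. The total weight is $Jc\le L$, and there are at most $L2^{Lm}\le M$ links.

Use the powers of Lemma~\ref{L:chain} in each copy, with signals in $[1,Z]$ for $Z=2^{4mc}$. A copy has total power $O(Z\ell_g^m)$. At any receiver, the other copies in the same cube cause interference
\[
O\Big(Z\sigma^{-m}\sum_{r\le2^L}r^{m-1}r^{-m}\Big)=O(ZL/\sigma^m)=O(1).
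\]
Each other cube causes $O(Z2^{Lm}/R^m)=O(1/L)$. So all total affectances are $O(1)$.

A $P$-feasible set contains at most one link of each copy, and hence weight at most 1 in each cube. Let $i$ be one of its links in the highest class present. All distances are $O(LR)$. A link $j$ of the set in another cube $g$ therefore has
\[
a_P(j,i)\ge\left(\frac{2^{\varphi(x_i)-\varphi(x_j)}\,2^{-5c}\ell_g}{O(LR)}\right)^m=\left(\frac{2^{\varphi(x_i)-\varphi(x_j)-9c}}{O(L^2)}\right)^m\frac1{N_g}\ge\frac1{N_g}
\]
for large $L$. So the set has weight at most 1 outside the cube of $i$, and at most 2 in all.
\end{proof}

\begin{theorem}\label{T:root}
In $\R^m$ with $\alpha=m$, there is a set of at most $M$ links with lengths in $[1,M]$ that is $\Omega(\sqrt{\log M/\log\log M})$-hard. If $P$ is sub-linear, there is one that is $\Omega(\sqrt{\log M\,\log\log M})$-hard.
\end{theorem}
\begin{proof}
Let $U$ be the number of non-empty classes. The largest class gives a clique of at least $L/(5U)$ links. Lemma~\ref{L:fields} with $c=1$ gives an $\Omega(U/\log L)$-hard set. The larger of the two bounds is $\Omega(\sqrt{L/\log L})$.

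Now let $\varphi$ be non-decreasing, so that each class is a run of consecutive levels. Let $T=\sqrt{L\log L}$ and $c=\lceil L^{1/4}\rceil$. If $U>T\log L$, we are done. Otherwise the classes with fewer than $c$ levels hold at most $cT\log L=o(L)$ levels. The remaining classes, which we call \emph{large}, hold at least $L/10$.

Cut the integers into intervals of $c$ consecutive values. Suppose more than $T/c$ of these intervals contain a large class. Take a large class from every 13th such interval. The chosen classes are at least $12c\ge9c+3\log L$ apart, so Lemma~\ref{L:fields} gives an $\Omega(T)$-hard set.

Otherwise, the classes of some interval hold at least $Lc/(10T)$ levels. Number these classes $1,\dots,c$, and let class $k$ have $a_k\ge0$ levels. Fix an integer $k_0$ with $-c<k_0\le c$. In each class $k\ge\max(1,k_0)$, select the levels whose rank within the class is a multiple of $u_k=k-k_0+1$. A selected level of class $k$ lies at least $5u_k$ above the preceding selected level. Its value of $\varphi$ exceeds that of any earlier selected level by less than $u_k$. So \eqref{E:clique} holds, and we obtain a clique of at least $\sum_{k\ge k_0}a_k/u_k-c$ links. As $k_0$ runs over its $2c$ values, each $u_k$ takes all the values $1,\dots,c$. For some $k_0$, the clique therefore has size at least
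\[
\frac{Lc}{10T}\cdot\frac{\ln c}{2c}-c=\Omega(T).\qedhere
\]
\end{proof}

For $P_\tau$ we have $\varphi(x)=(1-\tau)x$. Then $U=1$ if $\tau=1$, and $U=\Omega(L)$ for any other fixed $\tau$. By the first paragraph of the proof, every fixed $P_\tau$ has price $\Omega(\log M/\log\log M)$ when $\alpha=m$.

\section{A Note on Weighted Capacity}\label{sec:weighted}

A bound on the price shows that a heavy $P$-feasible set exists. In Euclidean space it can also be found efficiently.

\begin{corollary}
In $\R^m$, {\wcapacity} has a polynomial-time algorithm that uses an oblivious scheme and has approximation ratio $O(\log n+\log\log\Delta)$. If $\alpha=m$, there is one with ratio $O(\sqrt{\log M\,\log\log M}+\log\log(n\Delta))$.
\end{corollary}
\begin{proof}
The matrix $K'_{ij}=\sqrt{v_iv_j}/(l_i+l_j+|s_i-s_j|)^\alpha$ is entrywise within a factor $2^\alpha$ of $K$. Up to a constant factor, its entries equal
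\[
\sqrt{v_iv_j}\int_0^\infty t^{\alpha-1}e^{-tl_i}e^{-tl_j}e^{-t|s_i-s_j|}\,dt .
\]
The kernel $e^{-t|x-y|}$ is positive semidefinite on $\R^m$, so $K'$ is the Gram matrix of some vectors $g_i$. Let $\omega_i$ be the weights. Maximize $\sum_i\omega_ix_i$ over $x\in[0,1]^\Gamma$, subject to
\[
\sum_ix_i\,g_ig_i^{\mathsf T}\preceq C\cdot I,\qquad\sum_{j:\ l_j\ge l_i,\ d(i,j)\le l_i}x_j\le C\quad\text{for all }i\in\Gamma .
\]
For a large constant $C$, the proof of Lemma~\ref{L:opt} shows that the indicator vector of every feasible set satisfies these constraints.

Solve this semidefinite program within a factor 2, and take $\lceil nx_i\rceil$ copies of each link $i$. We obtain at most $n^2$ links, of total weight at least $n/2$ times the optimum. Their Gram matrix has the same top eigenvalue as $\sum_i\lceil nx_i\rceil g_ig_i^{\mathsf T}$. Rounding up adds at most $n$ to this eigenvalue and to each count, so their load is $O(n)$. Thm.~\ref{T:general} or~\ref{T:critical} schedules them in $O(n\rho)$ slots, where $\rho$ is the claimed ratio. Since $\beta>1$, no slot holds two copies of one link. Return the heaviest slot.
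\end{proof}

\end{document}
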